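# Limits on Computing the Number of Iterations Needed by a Hybrid Distributed Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid observer of Wang, Liu and Morse lets $m$ agents estimate the state of a jointly observable system $\dot x=Ax$, $y_i=C_ix$, over a time-varying, strongly connected graph. The agents must iterate a sufficient number $q$ of times between event times. The prescribed value of $q$ depends on a constant $\rho$ or, for symmetric graphs, on a constant $\sigma$. The true worst-case convergence factor of the iteration is a joint spectral radius $r$. It is determined here how accurately these numbers can be computed in polynomial time. Provided some agent cannot observe the whole state, one eigenvalue gives $1-\rho$, $1-\sigma$ and $1-r$ to within factors $8m^3$, $16m^2$ and $4m^{m+1}$. For every $\epsilon>0$, it is NP-hard to approximate them to within $m^{3-\epsilon}$, $m^{2-\epsilon}$ and $m^{(1-\epsilon)m}$, respectively. Unless P = NP, any polynomial-time rule for choosing $q$ which always guarantees the requested convergence rate must sometimes return $q>m^{(1-\epsilon)m}$ when $q=1$ suffices. The hard instances have $A=0$, are weakly observable, and have a state dimension which grows with $m$.

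## 1 Introduction

In [1], Wang, Liu and Morse construct an observer with which $m$ agents can estimate the state of a linear system at any exponential rate while their neighbor graph changes. Apart from local gains, the design comes down to choosing the number $q$ of communication rounds between event times. Their formula for $q$ involves a constant $\rho$, defined as a maximum over exponentially many products of projections. They note that $\rho$ depends only on the agents' unobservable spaces, and they leave open the explicit characterization of this dependence. They also expect that their bound can be improved.

This paper determines how far an efficiently computable characterization can go. One eigenvalue gives rough estimates of $\rho$, of its counterpart $\sigma$ for symmetric graphs, and of the observer's true convergence factor. The main result is that, unless P = NP, no polynomial-time algorithm improves the exponent in the worst-case error of any of the three estimates.

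**Notation:** The two-norm is $\|\cdot\|$, a prime denotes transposition, and $\operatorname{spr}$ denotes spectral radius. For a stacked vector $v=\operatorname{column}\{v_1,\dots,v_m\}$, let $|v|=\max_i\|v_i\|$. All projections are orthogonal. A *flat* is a nonempty, proper affine subspace.

### 1.1 The Problem

Each of $m\ge3$ agents senses a signal $y_i=C_ix$, where $C_i\neq0$, $\dot x=Ax$ and $x\in\mathbb R^n$. Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$, let $P_i$ be the projection on $\mathcal V_i$, and let $P=\operatorname{diagonal}\{P_1,\dots,P_m\}$. It is assumed throughout that $\bigcap_i\mathcal V_i=0$ and that at least one $\mathcal V_i$ is nonzero.

Neighbor graphs are strongly connected and have a self-arc at every vertex. The flocking matrix $F_{\mathbb G}$ of such a graph is the stochastic matrix whose $i$th row is uniform on the neighbors of agent $i$.

Only synchronous operation is considered. In each event interval of length $T$, every agent repeats the following step $q$ times. It averages its neighbors' estimates and projects the result on the set of states consistent with its local observer. By [1, §3], the stacked estimation error at the event times satisfies

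$$e(s)=(I\otimes e^{AT})\,P(F_{s,q}\otimes I)\cdots P(F_{s,1}\otimes I)\,e(s-1)+f(s).\tag{1}$$

The $F_{s,k}$ are the flocking matrices encountered, and $f$ is due to the local observers' errors. It vanishes if these observers are initialized exactly. In general $f(s)=O(e^{-\bar\lambda sT})$, where $\bar\lambda$ exceeds the desired rate $\lambda>0$.

Call $q$ *adequate* if the errors are $O(e^{-\lambda t})$ for all initial conditions and all sequences of neighbor graphs. Put $N=(m-1)^2+1$ and

$$\rho=\max\{\|P_{i_N}\cdots P_{i_1}\|:\ \{i_1,\dots,i_N\}=\{1,\dots,m\}\}.$$

Theorem 1 of [1] states that $q$ is adequate if

$$q>N\left\lceil\frac{(\lambda+\|A\|)T}{\ln(1/\alpha)}\right\rceil,\qquad \alpha=1-\frac{(m-1)(1-\rho)}{m^{(m-1)^2}}.$$

This bound is essentially proportional to $1/(1-\rho)$, so the relevant measure of accuracy is relative error in $1-\rho$. The true worst-case convergence factor of one iteration is

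$$r=\lim_{k\to\infty}\ \max_{\mathbb G_1,\dots,\mathbb G_k}\|P(F_{\mathbb G_k}\otimes I)\cdots P(F_{\mathbb G_1}\otimes I)\|^{1/k}.$$

The problem is to determine how accurately $1-\rho$ and $1-r$ can be computed from rational matrices $A,C_1,\dots,C_m$ written in binary.

A quantity $\phi$ is *NP-hard to approximate within* $g(m)$ if, given the data and a rational $\theta\in(0,1]$, it is NP-hard to distinguish $\phi\ge\theta$ from $\phi<\theta/g(m)$. Unless P = NP, no polynomial-time algorithm can then always return an interval $[a,g(m)a]$ containing $\phi$.

### 1.2 Background

The iteration in (1) is the linear equation solver of Mou, Liu and Morse [2], whose analysis underlies the constants $\rho$ and $\alpha$. Some later observers avoid inner iterations by exchanging the age of their information [3]. The present results do not restrict such designs.

Badea, Grivaux and Müller [4] bound cyclic products of projections in terms of a joint angle which is equivalent to the eigenvalue used below. The eigenvalue estimates given here are elementary relatives of theirs. Averaging on directed graphs is known to be exponentially slow in the worst case [5]. Graphs with factorially small stationary probabilities, like the one in Lemma 1, are studied in [6].

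Two hardness results are closest to this paper. Tsitsiklis and Blondel [7] show that approximating the joint spectral radius of a general pair of matrices is NP-hard. Darwin et al. [8] show that finding an optimal ordering for alternating projections, judged by a bound built from pairwise angles, is NP-hard. Neither result gives an approximation threshold for the structured families considered here, and we know of no earlier one.

Our reduction passes through a variant of the traveling salesman problem with neighborhoods; see [9] for hardness results on the usual version. Moving a vector at little cost by many short projections is a familiar device [10]. Lemma 4 is a polynomial, planar special case of a phenomenon established by Kirchheim, Kopecká and Müller [11]. The sources of NP-hardness are theorems from [12] and [13, 14], which are stated where they are used.

### 1.3 Organization

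The results are stated in §2. In §3 the eigenvalue estimates are proved and the factor $r$ is analyzed. In §4 one arrangement of flats is constructed which yields the hardness of both $\rho$ and $\sigma$.

## 2 Choosing the Number of Iterations

Let

$$\gamma=\lambda_{\min}\Big(\sum_{i=1}^m(I-P_i)\Big)=\min_{\|z\|=1}\sum_{i=1}^m\operatorname{dist}(z,\mathcal V_i)^2.$$

The standing assumptions give $0<\gamma<m$. The $P_i$ are rational matrices computable in polynomial time, so $\gamma$ can be found to any fixed relative accuracy in polynomial time.

**Theorem 1.** *The constants $\rho$ and $r$ satisfy*

$$\frac{\gamma}{2m^3}\le1-\rho\le4\gamma,\qquad \frac{\gamma}{4m^{m+2}}\le1-r\le\frac\gamma m.$$

*Moreover, $q=m\lceil4m^{m+1}(\lambda+\|A\|)T/\gamma\rceil$ is adequate.*

Thus $\gamma$ determines $1-\rho$ within $8m^3$ and $1-r$ within $4m^{m+1}$. The next theorem says that neither exponent can be improved.

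**Theorem 2.** *Fix $\epsilon>0$. Even for $A=0$:*

*(i) $1-\rho$ is NP-hard to approximate within $m^{3-\epsilon}$.*

*(ii) $1-r$ is NP-hard to approximate within $m^{(1-\epsilon)m}$. This remains true when each $C_i$ is a single row with at most four nonzero entries.*

Part (i) limits efficiently computable characterizations of $\rho$. Part (ii) concerns the observer itself, so it also limits every other method of analyzing it.

**Corollary 1.** *Fix $\epsilon\in(0,1)$, $A=0$ and $T=1$. Given the $C_i$ and a rational $\lambda>0$, it is NP-hard to distinguish between the following cases:*

*(a) $q=1$ is adequate.*

*(b) There is a constant neighbor graph on which no $q\le m^{(1-\epsilon)m}$ achieves rate $\lambda$.*

Unless P = NP, a polynomial-time rule which always returns an adequate $q$ must therefore exceed $m^{(1-\epsilon)m}$ on some inputs of type (a).

### 2.1 A special case

For symmetric neighbor graphs, [1] replaces $F_{\mathbb G}$ by $M_{\mathbb G}=I-L_{\mathbb G}/(m+1)$, where $L_{\mathbb G}$ is the Laplacian of the underlying simple graph. The value of $q$ is then chosen from

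$$\sigma=\max_{\mathbb G}\|P(M_{\mathbb G}\otimes I)\|,$$

the maximum being over connected symmetric graphs. Let $r_{\rm sym}$ be defined like $r$, using the matrices $M_{\mathbb G}$.

**Theorem 3.** *In the symmetric case,*

$$\frac{\gamma}{2m^4}\le1-\sigma\le1-r_{\rm sym}\le\frac{8\gamma}{m^2}.\tag{2}$$

*For every $\epsilon>0$, both $1-\sigma$ and $1-r_{\rm sym}$ are NP-hard to approximate within $m^{2-\epsilon}$, even for $A=0$. Corollary 1 holds for this observer and symmetric graphs, with $m^{2-\epsilon}$ in place of $m^{(1-\epsilon)m}$.*

It is remarked in [1] that $\sigma$ is easier to compute than $\rho$. Theorems 1–3 quantify the difference: the approximation thresholds have exponents $2$ and $3$.

## 3 Analysis

The factor $r$ has a geometric description which is much sharper than the one in Theorem 1. For a unit vector $z$, let $d_1(z)\le\dots\le d_m(z)$ be its distances to the spaces $\mathcal V_i$, sorted in increasing order. Define

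$$\nu=\min_{\|z\|=1}\ \max_{1\le\ell\le m}\ \frac{d_\ell(z)^2}{m^\ell}.$$

Taking $\ell=m$ shows that

$$\gamma m^{-m-1}\le\nu\le1.\tag{3}$$

Let $r_0=\max_{\mathbb G}\operatorname{spr}P(F_{\mathbb G}\otimes I)$ be the worst convergence factor on a constant graph. Clearly $r_0\le r$.

**Lemma 1.** *Any $m$ consecutive iterations multiply the norm $|\cdot|$ by at most $(1+\nu)^{-1/2}$. Furthermore,*

$$\frac{\nu}{4m}\le1-r\le1-r_0\le8nm^3e^m\nu.\tag{4}$$

**Proof of Lemma 1:** Let $\pi(k)=P(F_{\mathbb G_k}\otimes I)\pi(k-1)$ for $1\le k\le m$, with $|\pi(0)|\le1$. Fix an agent $i$. Define a random walk backward in time by setting $X_m=i$ and choosing $X_{k-1}$ uniformly among the neighbors of $X_k$ in $\mathbb G_k$.

Put $Y_k=\pi_{X_k}(k)$. Then $Y_k=P_{X_k}\mathbb E[Y_{k-1}\mid X_k]$, so $\mathbb E\,Y_k'Y_{k-1}=\mathbb E\|Y_k\|^2$. Hence

$$\mathbb E\sum_{k=1}^m\|Y_k-Y_{k-1}\|^2=\mathbb E\|Y_0\|^2-\|Y_m\|^2\le1-\|Y_m\|^2.\tag{5}$$

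Suppose $Y_m\ne0$. Let $z=Y_m/\|Y_m\|$ and choose $\ell$ with $d_\ell(z)^2\ge\nu m^\ell$. By strong connectivity and the self-arcs, the support of the walk grows at each step until it contains every agent. So $X_{m-\ell+1}$ has at least $\ell$ possible values, and one of them, say $j$, satisfies $\operatorname{dist}(z,\mathcal V_j)\ge d_\ell(z)$.

The event $X_{m-\ell+1}=j$ has probability at least $m^{1-\ell}$. On this event $Y_{m-\ell+1}\in\mathcal V_j$, so by the Cauchy–Schwarz inequality the sum in (5) is at least $\|Y_m\|^2d_\ell(z)^2/m$. Thus $\nu\|Y_m\|^2\le1-\|Y_m\|^2$, which is the first assertion. It implies

$$r\le(1-\nu/2)^{1/(2m)}\le1-\frac{\nu}{4m}.$$

For the last inequality in (4), let $z$ attain $\nu$. Relabel the agents so that $\operatorname{dist}(z,\mathcal V_\ell)=d_\ell(z)$. Give agent $\ell$ the neighbors $1,\dots,\min\{\ell+1,m\}$. This graph is strongly connected. Let $F$ be its flocking matrix and $w$ its stationary distribution.

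Balancing the flows out of and into $\{1,\dots,\ell\}$ gives, for $\ell<m$,

$$\frac{w_\ell}{\ell+1}\ge\frac{\ell\,w_{\ell+1}}{\ell+2}.$$

Therefore $w_\ell\le(\ell+1)/(2(\ell-1)!)\le m/(\ell-1)!$, and

$$\delta:=\sum_\ell w_\ell d_\ell(z)^2\le m^2e^m\nu.$$

Put $W=P(F\otimes I)$. It suffices to show that $1-\operatorname{spr}W\le8mn\delta$. This is trivial if $\delta\ge1/4$, so assume $0<\delta<1/4$.

Use the inner product $\langle u,v\rangle=\sum_iw_iu_i'v_i$ and its norm $\|\cdot\|_w$. In this inner product $P$ is an orthogonal projection, and $F\otimes I$ is nonexpansive by Jensen's inequality. The unit vector $\zeta=\operatorname{column}\{z,\dots,z\}$ satisfies

$$W^k\zeta-\zeta=W(W^{k-1}\zeta-\zeta)-(I-P)\zeta.$$

The two terms on the right are orthogonal, so $\|W^k\zeta-\zeta\|_w^2\le k\delta$. Consequently

$$\langle\zeta,W^k\zeta\rangle\ge1-\sqrt{k\delta}\ge\tfrac34-k\delta.$$

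With $\beta=1-4\delta$ and $R=(I-\beta W)^{-1}$, it follows that

$$\langle\zeta,R\zeta\rangle\ge\sum_{k\ge0}\beta^k\left(\tfrac34-k\delta\right)\ge\frac1{8\delta}.$$

Also $\langle v,Rv\rangle\ge0$ for every $v$, as is seen by writing $v=(I-\beta W)u$. Computing the trace in an orthonormal basis containing $\zeta$, and then from the eigenvalues, gives

$$\frac1{8\delta}\le\operatorname{trace}R\le\frac{mn}{1-\operatorname{spr}W}.\qquad\blacksquare$$

**Proof of Theorem 1:** If $\|z_0\|=1$ and $z_t=P_{i_t}z_{t-1}$, then

$$1-\|z_N\|^2=\sum_{t=1}^N\|z_t-z_{t-1}\|^2.\tag{6}$$

Choose the product and $z_0$ to attain $\rho$. Every $\mathcal V_i$ is visited, so $\operatorname{dist}(z_0,\mathcal V_i)^2\le N(1-\rho^2)$. Summing over $i$ gives $\gamma\le2m^3(1-\rho)$.

Next let $z$ attain $\gamma$. Put $R_t=I-P_t$ and $v_t=P_t\cdots P_1z-z$, with $v_0=0$. Since $v_t=P_tv_{t-1}-R_tz$,

$$\|v_t\|^2=\|v_{t-1}\|^2-\|R_tv_{t-1}\|^2+\|R_tz\|^2.$$

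Hence $\sum_t\|R_tv_{t-1}\|^2\le\gamma$. Repeating the last factor extends $P_m\cdots P_1$ to length $N$, so

$$1-\rho\le1-\rho^2\le\sum_{t=1}^m\|R_t(z+v_{t-1})\|^2\le4\gamma.$$

For the complete graph, $\operatorname{column}\{P_1z,\dots,P_mz\}$ is an eigenvector of $P(F\otimes I)$ with eigenvalue $1-\gamma/m$. This gives the upper bound on $1-r$. The lower bound follows from (3) and (4).

Finally, $(1+\nu)^{-1/2}\le e^{-\nu/4}$. For the stated $q$, Lemma 1, (1) and (3) therefore give $|e(s)|\le e^{-\lambda T}|e(s-1)|+|f(s)|$. Since $\bar\lambda>\lambda$, this $q$ is adequate. ∎

The hardness of $r$ will be deduced from the following result.

**Theorem A** (Guruswami and Raghavendra [12]). *Fix $\varepsilon\in(0,1/2)$. Given linear equations with integer coefficients, each on three variables, it is NP-hard to distinguish between these cases:*

*(Y) Some integer assignment satisfies at least a fraction $1-\varepsilon$ of the equations.*

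*(N) No real assignment satisfies more than a fraction $\varepsilon$ of them.*

**Proof of Theorem 2(ii):** Take $\varepsilon$ small and rational. Write the equations as $a_i'x=b_i$, $1\le i\le m_0$, with $a_i\ne0$. The system may be assumed inconsistent, because consistency can be tested in polynomial time.

Delete dependent columns until the matrix with rows $a_i'$ has full column rank. This does not change which subsystems have real solutions. The matrix $Z$ with rows $[\,b_i\ \ a_i'\,]$ then has full column rank $n\le m_0$.

Let $\Theta=\|Z\|_F^n$, where $\|\cdot\|_F$ is the Frobenius norm. The product of the squared nonzero singular values of a nonzero integer matrix is a positive integer. Hence the nonzero singular values of every submatrix of $Z$ lie in $[1/\Theta,\Theta]$. Also $\Theta\ge\sqrt{m_0}$.

Repeat all equations equally often, obtaining polynomially many equations, $m$ in all, with $2^m\ge\Theta$ and $m\ge10$. Set

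$$A=0,\qquad\eta=m^{-m},\qquad C_i=[\,-\eta b_i\ \ a_i'\,].$$

This system is jointly observable, $\mathcal V_i=\ker C_i$, and $1\le\|C_i\|\le\Theta$.

In case (Y), let $x$ be the minimum-norm solution of the large consistent subsystem. Then $\|x\|\le\Theta^2$. The unit vector along $(1,\eta x)$ lies in at least $(1-\varepsilon)m$ of the $\mathcal V_i$ and is within $2\eta\Theta^3$ of each of the others. Thus

$$\nu\le4\Theta^6\eta^2m^{-(1-\varepsilon)m}.\tag{7}$$

In case (N), let $z=(s,y)$ be any unit vector and put $\ell=\lfloor\varepsilon m\rfloor+1$.

Suppose first that $|s|\ge1/2$. The $\ell$ spaces nearest to $z$ come from an inconsistent subsystem, so the kernel of the corresponding submatrix $Z_J$ is orthogonal to the first coordinate vector. It follows that $\|Z_J(-\eta s,y)\|\ge\eta/(2\Theta)$. Some row therefore has $|C_iz|\ge\eta/(2\Theta^2)$, and $d_\ell(z)\ge\eta/(2\Theta^3)$.

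Suppose instead that $|s|<1/2$. Then $\|y\|\ge1/2$, and some $i$ has $|a_i'y|\ge1/(2\Theta^2)$. Since $\eta\le1/(4\Theta^3)$, we get $d_m(z)\ge1/(4\Theta^3)$.

The two possibilities together give

$$\nu\ge\frac{\eta^2m^{-\varepsilon m-1}}{16\Theta^6}.\tag{8}$$

Since $\Theta\le2^m$ and $n\le m$, combining (7) and (8) with (4) yields

$$1-r\le1-r_0\le e^{O(m)}\eta^2m^{-(1-\varepsilon)m}\quad\text{in case (Y)},$$

$$1-r\ge e^{-O(m)}\eta^2m^{-\varepsilon m}\quad\text{in case (N)}.$$

The implied constants are absolute. For large $m$ the ratio of the two bounds exceeds $m^{(1-3\varepsilon)m}$. All the data have polynomial length, so taking $3\varepsilon<\epsilon$ completes the proof. ∎

**Proof of Corollary 1:** Put $g=4m^{(1-\epsilon)m}$. The preceding reduction, with a smaller $\varepsilon$, shows that it is NP-hard to distinguish $1-r\ge\theta$ from $1-r_0<\theta/g$. Let $\lambda=\theta/2$.

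In the first case $r<e^{-\lambda}$, so (1) shows that $q=1$ is adequate. In the second case, every $q\le g/4$ satisfies

$$r_0^q\ge1-\theta/4>e^{-\lambda}.$$

On a constant graph attaining $r_0$, with $f=0$, some initial error then fails to decay at rate $\lambda$. ∎

### 3.1 Special case

Define

$$\mu=\min\sum_{\{i,j\}\in\mathbb T}\|v_i-v_j\|^2,$$

where $\mathbb T$ ranges over trees on $\{1,\dots,m\}$, $v_i\in\mathcal V_i$, and $\sum_i\|v_i\|^2=1$.

**Lemma 2.** *The bounds (2) hold, and*

$$\frac{\mu}{2(m+1)}\le1-\sigma\le1-r_{\rm sym}=\frac{\mu}{m+1}.\tag{9}$$

*The factor $r_{\rm sym}$ is attained on a constant graph.*

**Proof of Lemma 2:** Write $M=M_{\mathbb G}\otimes I$. The Laplacian has its spectrum in $[0,m]$, so $0\preceq M\preceq I$. Since $P^2=P$ and $\operatorname{spr}(PM)=\|PMP\|$, we have $r_{\rm sym}=\max_{\mathbb G}\|PMP\|$, attained on a constant graph.

Deleting edges decreases the Laplacian's quadratic form, so this maximum equals $1-\mu/(m+1)$. Moreover $r_{\rm sym}\le\sigma$ and $\sigma^2=\max_{\mathbb G}\|PM^2P\|\le r_{\rm sym}$. This proves (9).

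In a minimizer for $\mu$, some $v_i$ has $\|v_i\|^2\ge1/m$, and $\|v_i-v_j\|^2\le(m-1)\mu$ for all $j$. Hence $\gamma/m\le(m-1)^2\mu$, which gives the lower bound in (2).

If $\gamma\le m/2$, take a path and vectors proportional to $P_iz$, where $z$ attains $\gamma$. This gives $\mu\le4\gamma/(m-\gamma)\le8\gamma/m$. If $\gamma>m/2$, make an agent with $\mathcal V_i\ne0$ a leaf, give it a unit vector, and set the other vectors to zero. This gives $\mu\le1\le2\gamma/m$. The upper bound in (2) follows. ∎

## 4 Tours Through Flats

The hardness of $\rho$ and $\sigma$ will be derived from two affine problems. Let $\mathcal A_1,\dots,\mathcal A_m$ be flats in $\mathbb R^D$.

A *tour* is a sequence $x_0,\dots,x_N$ in which $x_t$ is the projection of $x_{t-1}$ on some $\mathcal A_{i_t}$ and every label $1,\dots,m$ is used. Let $E$ be the infimum of $\sum_t\|x_t-x_{t-1}\|^2$ over all tours. Let $S$ be the infimum of $\sum_{\{i,j\}\in\mathbb T}\|x_i-x_j\|^2$ over all trees $\mathbb T$ on the labels and all points $x_i\in\mathcal A_i$.

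Up to small powers of $m$, the construction will separate two situations. In one, a tour can take $m^2$ steps of length $m^{-2}$. In the other, every tour takes $m$ steps of length $1$. To obtain this separation, the flats which permit short steps are made usable only when other coordinates hold the solution of an NP-hard problem.

### 4.1 The arrangement

**Theorem B** (Feige and Kilian [13], derandomized by Zuckerman [14, proof of Theorem 1.2]). *Fix $\varepsilon\in(0,1/2)$. Given a graph on $v$ vertices, it is NP-hard to distinguish the case in which its chromatic number is at most $v^\varepsilon$ from the case in which every independent set has at most $v^\varepsilon$ vertices.*

A *subcube* of $\{0,1\}^k$ is a set obtained by fixing some of the coordinates.

**Lemma 3.** *Fix an integer $u\ge3$. Given $p=k^u$ subcubes $\mathcal K_1,\dots,\mathcal K_p$ of $\{0,1\}^k$, with each coordinate fixed in at least one of them, it is NP-hard to distinguish between these cases:*

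*(Y) There are points $w_1,\dots,w_k$ such that every $\mathcal K_a$ contains one of them.*

*(N) No point lies in $\mathcal K_a$ for more than $k$ indices $a$.*

**Proof of Lemma 3:** Apply Theorem B with $\varepsilon=1/u$, assuming $v\ge3u$. Introduce one coordinate for each edge. Associate a subcube with each vertex by letting one endpoint of each edge fix that edge's coordinate to $0$ and the other endpoint fix it to $1$. A set of vertices is independent exactly when their subcubes have a common point.

Form all $p=v^{3u}$ Cartesian products of $3u$ such subcubes and put $k=v^3$. There are at most $3uv^2\le k$ coordinates. Add coordinates, fixed to $0$ in every subcube, until there are exactly $k$.

In the first case of Theorem B, $(v^{1/u})^{3u}=k$ points suffice to meet all the products. In the second, each point lies in at most $k$ of them. ∎

Fix such an instance, with $k$ large, and put $h=1/(2p^2)$. In a plane with coordinates $(\xi,\omega)$, the four *lines of index $a$* are

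$$\omega=\xi-\frac{a-1}{p},\qquad\omega=\frac ap-\xi,\qquad\omega=(a-1)h,\qquad\omega=ah.$$

The slanted lines form a sawtooth from $(0,0)$ to $(1,0)$. Its $a$th tooth rises from $((a-1)/p,0)$ to height $ph$ and descends to $(a/p,0)$. The *nodes* of the sawtooth are its points with $\xi\in h\mathbb Z$. Consecutive nodes are $\sqrt2h$ apart. Each node lies on a slanted line and on a horizontal line, and each line contains a node.

The space $\mathbb R^D$, $D=4k^2$, is a product of $2k^2$ such planes, called *cells*. They are grouped into two *banks*, each consisting of $k$ *registers* of $k$ cells. The *content* of a register is the vector of its $k$ abscissas $\xi$.

For every index $a$, every line of index $a$, every register, and every cell in the opposite bank, define a flat by two conditions:

1. The content of the register satisfies the equations defining $\mathcal K_a$.
2. The point in the cell lies on the line.

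List each such flat $2k$ times. Each index then has $16k^4$ flats, so

$$m=16k^4p.$$

Projection on a flat acts on each cell separately. In each cell it is the identity, a projection on one of the lines above, or a projection on $\xi=0$ or $\xi=1$.

### 4.2 Short and long tours

The sawtooth allows a point to travel far in very short steps. The next lemma shows that this requires many lines.

**Lemma 4.** *Consider $K$ lines in a plane, any two of which are parallel or meet at an angle of at least $45^\circ$. If a point is projected successively on lines of this family and no step is longer than $\delta$, then its total displacement is at most $4K^3\delta$.*

**Proof of Lemma 4:** Divide the projected points into maximal runs in which the lines used are parallel. The points of a run lie on one perpendicular and take at most $K$ values, so the run has diameter at most $(K-1)\delta$. This settles the case of a single run.

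At a change of run, the points before and after the step are both within $\sqrt2\delta$ of the intersection of the two lines involved. Hence every point, including the initial one, is within $(K+2)\delta$ of one of at most $K^2/2$ intersections.

The polygon through the points is therefore covered by at most $K^2/2$ discs of radius $(K+3)\delta$. Since it is connected, its diameter is at most $K^2(K+3)\delta\le4K^3\delta$. ∎

**Lemma 5.** *With absolute implied constants,*

$$E=O(k^{10}/p^2),\quad S=O(k^4/p)\qquad\text{in case (Y)},$$

$$E=\Omega(p/k^{14}),\quad S=\Omega(p/k^{14})\qquad\text{in case (N)}.$$

**Proof of Lemma 5:** *Case (Y).* Say that a bank is in *position* $j$ if its $c$th register has content $w_{c+j}$ for every $c$, with subscripts taken modulo $k$, and all its ordinates are zero. In every position, each subcube contains the content of some register of the bank.

We first move a reference point, called the *marker*, through $\mathbb R^D$. It starts with both banks in position $0$ and moves for $2k$ rounds. In each round one bank rests while the other advances by one position, and the banks alternate in these roles.

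The cells of the advancing bank move one at a time, from node to node. A cell traverses the sawtooth once if its bit must change. Otherwise it traverses the sawtooth and returns. The marker makes at most $8k^3p^2$ moves.

The marker meets every flat. Indeed, each bank rests once in each position. So there is a round in which the flat's register rests with its content in the required subcube. During that round the flat's cell meets every line.

Now construct a tour which starts at the marker and follows it. After each move, the marker's moving cell lies on a slanted line and a horizontal line. For each of these two lines, a suitable register of the resting bank gives a flat which contains the marker and imposes that line on that cell. Project on these two flats in turn. In addition, project once on each of the $m$ flats at some moment when it contains the marker.

There are at most $16k^3p^2+m\le N$ projections. Repeat the last one to reach length $N$.

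None of these projections increases the distance to the marker in any cell. In the moving cell, the pair of projections multiplies that distance by at most $1/\sqrt2$. Since $(4h+\sqrt2h)/\sqrt2\le4h$, induction shows that the distance in each cell is at most $4h$ after each pair, and at most $6h$ at all times.

A projection step is no longer than the distance to the marker. Its squared length is thus at most $2k^2(6h)^2=18k^2/p^4$. Hence

$$E\le18k^2N/p^4=O(k^{10}/p^2).$$

To bound $S$, record the marker each time it finishes crossing a tooth. Consecutive recorded points are $1/p$ apart. A point recorded after tooth $a$ in a given cell lies in a flat defined using that index and that cell. Each pair of an index and a cell occurs at most $2k$ times, so the recorded points can be given distinct labels. Join them in a path.

Every remaining flat contains a marker position, which is within $1/p$ of a recorded point. Attach that position as a leaf. This gives $S\le m/p^2=16k^4/p$.

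*Case (N).* A *box* will mean a closed ball of radius $1/4$ in the maximum norm. Round the content of each register at the center of a box to a nearest point of $\{0,1\}^k$. If a flat of index $a$ meets the box, then $\mathcal K_a$ contains one of these $2k$ points. So the flats meeting a box have at most $2k^2$ different indices, and there are at most $B=32k^6$ of them, counting copies.

Consider a tree with points $x_i\in\mathcal A_i$, and delete its edges of length at least $1/(4B)$. No remaining component has more than $B$ vertices, because a subtree with $B+1$ vertices would lie in a box. At least $m/B-1$ edges were therefore deleted, and

$$S\ge\frac{m/B-1}{16B^2}=\Omega(p/k^{14}).$$

Finally, cut any tour into consecutive stretches, ending each stretch when it first leaves the box centered at its starting point. A stretch uses at most $B+1$ labels. Hence at least $m/(B+1)-1$ stretches do leave their boxes.

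In each such stretch some cell is displaced by more than $1/4$. That cell is projected only on the lines of at most $2k^2$ indices, the two vertical lines, and possibly one further line in the last step. These are at most $11k^2$ lines. By Lemma 4, some step of the stretch has length at least $1/(16(11k^2)^3)$. Consequently

$$E\ge\frac{m/(B+1)-1}{256\,(11k^2)^6}=\Omega(p/k^{14}).\qquad\blacksquare$$

### 4.3 From flats to unobservable spaces

The arrangement has $D\le m$, every flat meets $[0,1]^D$, and every coordinate is constant on some flat. The flats have no common point.

Write $\mathcal A_i=\{x:G_ix=g_i\}$. For a small rational $\eta>0$, set

$$A=0,\qquad C_i=[\,-\eta g_i\ \ G_i\,].$$

Then $\mathcal V_i$ is the span of the vectors $(1,\eta x)$ with $x\in\mathcal A_i$. The properties just listed imply $\bigcap_i\mathcal V_i=0$.

**Lemma 6.** *There is an absolute integer $c$ such that, for $0<\eta\le m^{-c}$,*

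$$\left|\frac{1-\rho^2}{\eta^2}-E\right|\le\eta m^c,\qquad\left|\frac{m\mu}{\eta^2}-S\right|\le\eta m^c.$$

**Proof of Lemma 6:** In this proof, "poly" denotes any quantity bounded in absolute value by a fixed power of $m$, independently of $\eta$. The integer $c$ is chosen last, large compared with these powers.

Write $\mathcal A_i=o_i+\mathcal U_i$ with $o_i\perp\mathcal U_i$, so that $\|o_i\|\le\sqrt m$. Let $\Pi_i$ be the projection on $\mathcal U_i$. Projection on $\mathcal A_i$ is the map $x\mapsto o_i+\Pi_ix$, while $P_i(s,\eta y)=(\hat s,\eta\hat y)$, where

$$\hat s=\frac{s+\eta^2o_i'y}{1+\eta^2\|o_i\|^2},\qquad\hat y=\hat s\,o_i+\Pi_iy.\tag{10}$$

Take a tour with $\|x_0\|\le\mathrm{poly}$. Apply the corresponding $P_{i_t}$ to $z_0=(1,\eta x_0)$, obtaining $z_t=(s_t,\eta y_t)$. Norms do not increase, so $|s_t|\le2$.

By (10), $\|y_t\|\le\mathrm{poly}$, and hence $|s_t-s_{t-1}|\le\eta^2\mathrm{poly}$. It follows that $|s_t-1|$ and $\|y_t-x_t\|$ are at most $\eta^2\mathrm{poly}$. Applying (6) to $z_0/\|z_0\|$ gives

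$$1-\frac{\|z_N\|^2}{\|z_0\|^2}=\eta^2\Big(\sum_t\|x_t-x_{t-1}\|^2+\eta^2\,\mathrm{poly}\Big).\tag{11}$$

It remains to check that such starting points suffice in both optimizations. Starting at $0$ shows that $E\le\mathrm{poly}$. A nearly optimal tour thus has polynomially bounded diameter. Each of its coordinates lies in $[0,1]$ at some time, so $\|x_0\|\le\mathrm{poly}$.

Likewise, (11) gives $1-\rho^2\le\eta^2\mathrm{poly}$. The trajectory of a unit vector attaining $\rho$ therefore has diameter at most $\eta\,\mathrm{poly}$. Each of its coordinates except the first has absolute value at most $\eta$ at some time. So that unit vector is a multiple of some $(1,\eta x_0)$ with $\|x_0\|\le\mathrm{poly}$. The first estimate now follows from (11).

For the second, normalizing the vectors $v_i=(1,\eta x_i)$ gives $m\mu\le\eta^2S\le\eta^2\mathrm{poly}$.

Conversely, scale a minimizer for $\mu$ so that $\sum_i\|v_i\|^2=m$. Its vectors are within $\eta\,\mathrm{poly}$ of one another. Since every coordinate is constant on some flat, $v_i=(s_i,\eta y_i)$ with $\|y_i\|\le\mathrm{poly}$. After a common change of sign, the normalization gives $|s_i-1|\le\eta\,\mathrm{poly}$.

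The points $y_i/s_i$ lie in $\mathcal A_i$ and are within $\eta\,\mathrm{poly}$ of the $y_i$. Therefore

$$m\mu\ge\eta^2\sum_{\{i,j\}\in\mathbb T}\|y_i-y_j\|^2\ge\eta^2(S-\eta\,\mathrm{poly}).\qquad\blacksquare$$

**Proof of Theorems 2(i) and 3:** Take $\eta=m^{-c-3}$. For fixed $u$, the matrices $C_i$ are computable in polynomial time, and both errors in Lemma 6 are at most $m^{-3}$.

By Lemmas 5 and 6, $1-\rho=O(\eta^2k^{10}/p^2)$ in case (Y), and $1-\rho=\Omega(\eta^2p/k^{14})$ in case (N). The ratio of these bounds is

$$\Omega(p^3/k^{24})=\Omega(m^3/k^{36}).$$

The corresponding ratio for $\mu$ is $\Omega(p^2/k^{18})=\Omega(m^2/k^{26})$. By (9), the same ratio applies to $1-\sigma$ and $1-r_{\rm sym}$.

Since $k\le m^{1/u}$, choosing $u>36/\epsilon$ makes the two ratios exceed $m^{3-\epsilon}$ and $m^{2-\epsilon}$ for large $m$. This proves the hardness assertions.

The bounds (2) were proved in Lemma 2. Since $r_{\rm sym}$ is attained on a constant graph, the proof of Corollary 1 applies with $g=4m^{2-\epsilon}$. ∎

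## 5 Concluding Remarks

In the worst case, and unless P = NP, the eigenvalue $\gamma$ approximates $1-\rho$, $1-\sigma$ and $1-r$ as well as any polynomial-time algorithm, up to an arbitrarily small relative change in the exponent. Sharper descriptions do exist. Lemma 1 gives $1-r$ within a factor $ne^{O(m)}$, but the quantity $\nu$ which it uses is itself hard to approximate.

The reductions use a growing state dimension and a small value of $\gamma$. That value is inverse polynomial in $m$ for $\rho$ and $\sigma$, and of order $m^{-\Theta(m)}$ for $r$. The rate $\lambda$ in Corollary 1 is correspondingly small. The approximation thresholds for fixed $n$, and for $\gamma$ bounded away from zero, are not determined here.
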